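\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{Optimal Minibatch Sizes for Frank-Wolfe Algorithms\\ with Stored Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many stochastic gradients a class of variance reduced Frank-Wolfe algorithms needs in order to keep the $\bigO(\frac1k)$ rate on finite sums of smooth convex functions. These algorithms take plain Frank-Wolfe steps, and estimate the gradient by a telescoping combination of exact gradients and freshly sampled gradient differences. Suppose such an algorithm stores a fixed number $\ell$ of snapshots and computes $T$ exact gradients in $K$ iterations, where $T$ lies between a multiple of $\log K$ and a small fraction of $K$. Then an average minibatch size of order $(K/T)^{1/(2\ell)}$ is necessary and sufficient in the worst case. The estimator used by stochastic variance reduced Frank-Wolfe (SVRF) needs order $K/T$. A new algorithm attains our lower bound. With the storage of SVRF, it reduces the number of stochastic gradients from $\bigO(\epsilon^{-2})$ to $\bigO(\epsilon^{-3/2})$.
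\end{abstract}

\noindent{\bf AMS subject classifications.} 90C06, 90C25, 90C60.

\section{Introduction}

This paper studies how storage limits variance reduction in Frank-Wolfe algorithms. We consider the problem
\begin{equation}\label{prob}
\begin{array}{ll}
\mbox{minimize} & f(x):=\frac1n\sum_{i=1}^n f_i(x)\\
\mbox{subject to} & x\in\Omega,
\end{array}
\end{equation}
where every $f_i$ is convex and $L$-smooth on a Euclidean space, and $\Omega$ is a compact convex set of diameter $D$. We write $x^\star$ for a solution.

Let us first recall how a stochastic Frank-Wolfe algorithm treats \eqref{prob}. Given an estimate $g_k$ of $\nabla f(x_k)$, it calls a linear optimization oracle and moves toward the answer:
\begin{equation}\label{step}
v_k\in\arg\min_{v\in\Omega} g_k^Tv,\qquad x_{k+1}=(1-\gamma_k)x_k+\gamma_kv_k .
\end{equation}
The SVRF algorithm of Hazan and Luo \cite{HL} uses the estimator of \cite{JZ}. It stores one earlier iterate $x_a$, called the snapshot, and adds to $\nabla f(x_a)$ a minibatch average of differences $\nabla f_i(x_k)-\nabla f_i(x_a)$. Ding and Udell \cite{DU} proved that SVRF keeps the rate $\bigO(\frac1k)$ with an approximate oracle. Following \cite{YUTC}, they also replaced a matrix variable by a sketch and a vector of linear measurements. In their setting memory is scarce, and each stored snapshot costs additional vectors of measurements.

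These guarantees use minibatches that grow linearly with $k$. Reaching error $\epsilon LD^2$ takes $\bigO(\epsilon^{-1})$ oracle calls and $\bigO(\log\frac1\epsilon)$ exact gradients, but $\bigO(\epsilon^{-2})$ stochastic gradients. To ask how far the last count can be improved, we fix a class of algorithms.

\paragraph{Snapshot Methods.}
A \emph{snapshot method} starts from a given $x_0\in\Omega$ and does the following in each iteration $k=0,\dots,K-1$.
\begin{itemize}
\item It may compute $\nabla f(x_k)$. If it does, we call the iteration $k$ \emph{exact}.
\item It draws any number of \emph{samples}. For a sample $\sigma$ drawn in iteration $t_\sigma=k$, it names an iteration $a_\sigma\le k$, receives a fresh uniformly random index $i_\sigma$, and computes
$d_\sigma=\nabla f_{i_\sigma}(x_{t_\sigma})-\nabla f_{i_\sigma}(x_{a_\sigma})$.
\item It takes the step \eqref{step} with some $\gamma_k\in[0,1]$ and an estimate
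\begin{equation}\label{est}
g_k=\sum_{r\le k\ \mathrm{exact}}\alpha_{kr}\nabla f(x_r)+\sum_{\sigma:\,t_\sigma\le k}c_{k\sigma}d_\sigma .
\end{equation}
The real coefficients must \emph{telescope}: for every $\varphi:\{0,\dots,k\}\to\reals$,
\begin{equation}\label{tele}
\varphi(k)=\sum_{r\le k\ \mathrm{exact}}\alpha_{kr}\varphi(r)+\sum_{\sigma:\,t_\sigma\le k}c_{k\sigma}\big(\varphi(t_\sigma)-\varphi(a_\sigma)\big).
\end{equation}
\end{itemize}
Condition \eqref{tele} says that \eqref{est} collapses to $\nabla f(x_k)$ when each $f_{i_\sigma}$ is replaced by $f$. The method \emph{stores $\ell$ snapshots} if, for every $s$, the set $\{a_\sigma: a_\sigma\le s<t_\sigma\}$ has at most $\ell$ elements. We do not charge for stored gradients. The method is \emph{oblivious} if its stepsizes, exact iterations, pairs $(a_\sigma,t_\sigma)$ and coefficients are fixed in advance. Otherwise it is \emph{adaptive}, and these choices may depend on everything observed so far.

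Both the restarted and the stable versions of SVRF in \cite{DU} are oblivious methods with $\ell=1$. So are the Frank-Wolfe methods \cite{YSC,BDG} built on the recursive estimator of \cite{SARAH,SPIDER}, which has $a_\sigma=t_\sigma-1$, once their exact iterations are fixed.

\medskip
Three questions arise for a method that must keep the rate $\bigO(\frac1K)$ using $T$ exact gradients.
\begin{enumerate}
\item Could SVRF use much smaller minibatches if it were tuned differently?
\item Could another estimator do better with the same storage?
\item How much does each additional snapshot help?
\end{enumerate}
We obtain the following answers in the worst case over all problems \eqref{prob}, for fixed $\ell$ and for $T$ between a multiple of $\log K$ and a small fraction of $K$.
\begin{enumerate}
\item No. The SVRF estimator and the recursive estimator both need order $K^2/T$ samples, even with adaptive parameters (Theorem \ref{t:old}).
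\item Yes. One snapshot that moves between exact iterations needs only $\bigO(K^{3/2}/T^{1/2})$ samples (Theorem \ref{t:up}).
\item With $\ell$ snapshots, the optimal number of samples has order $K(K/T)^{1/(2\ell)}$ (Theorem \ref{t:low} and Corollary \ref{cor}).
\end{enumerate}
For a given even $n$, we also show that the best oblivious method evaluates on the order of $Kn^{1/(2\ell+1)}$ component gradients in total, up to an additive $\bigO(n\log K)$.

To our knowledge, the best earlier totals for plain Frank-Wolfe steps on the general problem \eqref{prob} are $n+\epsilon^{-2}$ \cite{HL,DU,YSC} and $n+\sqrt n/\epsilon$ \cite{BDG}, up to logarithms. With convex $f_i$, we replace $\sqrt n$ by $n^{1/3}$ using one snapshot, and by $\log^2n$ using $\bigO(\log n)$ snapshots. Sliding methods \cite{LZ} instead solve regularized subproblems. The sliding method STORC \cite{HL} needs $\bigO(\epsilon^{-3/2})$ samples, with a factor that depends on a Lipschitz constant of $f$, and $\bigO(\epsilon^{-1})$ samples if $\nabla f(x^\star)=0$. Our bounds use neither condition. Earlier lower bounds count oracle calls \cite{Jaggi,Lan,GL}, or gradient evaluations by unrestricted algorithms \cite{WS}, and do not depend on the number of snapshots.

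Hierarchies of snapshots are not new. They were used for nonconvex problems in \cite{ZXG}, and a binary tree of snapshots appears in the private Frank-Wolfe algorithm of \cite{AFKT}. Our upper bound rests on two further ideas: an estimate of how slowly gradients vary along a Frank-Wolfe trajectory, and a schedule in which each snapshot serves two levels of the hierarchy.

The lower bounds concern snapshot methods that keep the rate $\bigO(\frac1K)$. They do not cover sliding, biased momentum estimators, tables of component gradients as in \cite{Negiar}, or methods that spend many more than $\epsilon^{-1}$ oracle calls.

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, and a function is $L$-smooth if its gradient is $L$-Lipschitz. Logarithms have base two. Intervals of iterations contain only integers. We write $K$ for the number of iterations, and $T$ and $S$ for upper bounds on the numbers of exact iterations and samples. Taking $\varphi\equiv1$ in \eqref{tele} gives $\sum_r\alpha_{kr}=1$, so $T\ge1$. For $P\ge1$ we put
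\[
\Lambda_\ell(P)=\min\{\ell,\log(2P)\}^2\,P^{1/(2\ell)} .
\]

\section{SVRF with Moving Snapshots (MSVRF)}

We begin with the algorithm that attains the lower bound. Fix an integer $\beta\ge2$, and consider first a single snapshot. An exact gradient is computed every $\beta^2$ iterations. Every $\beta$ iterations, the snapshot moves to the current iterate, and its gradient estimate is updated with about $\beta^2$ samples. Each remaining iteration is compared with the snapshot using about $\beta$ samples. Both kinds of update cost $\bigO(\beta)$ samples per iteration on average, although exact gradients are $\beta^2$ iterations apart.

Algorithm \ref{alg} nests $\ell$ copies of this scheme. We call $[2^t,2^{t+1})$ \emph{epoch} $t$. The \emph{offset} of an iteration $k$ in epoch $t$ is $j_k=(k-2^t)\bmod\beta^{2\ell}$, and $j_0=0$. If $j_k\ne0$, the \emph{level} of $k$ is the largest $p\in\{0,\dots,2\ell-1\}$ such that $\beta^p$ divides $j_k$. The snapshots and their gradient estimates are held in $\ell$ registers $(x^{(h)},g^{(h)})$, labeled by the odd numbers $h=1,3,\dots,2\ell-1$.

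\begin{algorithm}[ht]
\caption{SVRF with moving snapshots (MSVRF)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} Functions $f_1,\dots,f_n$, the set $\Omega$, and a point $x_0\in\Omega$
\STATE {\bf Input:} Integers $\ell\ge1$ and $\beta\ge2$, stepsizes $\gamma_k$, minibatch sizes $b_p$, tolerances $\epsilon_k$
\FOR{$k=0,1,\dots,K-1$}
\IF{$j_k=0$}
\STATE Set $g_k=\nabla f(x_k)$ and copy $(x_k,g_k)$ to every register.
\ELSE
\STATE Let $p$ be the level of $k$, and let $h$ be the odd number in $\{p,p+1\}$.
\STATE Set $g_k$ to $g^{(h)}$ plus the average of $b_p$ independent samples of $\nabla f_i(x_k)-\nabla f_i(x^{(h)})$.
\STATE Copy $(x_k,g_k)$ to every register with label at most $p$.
\ENDIF
\STATE Find $v_k\in\Omega$ with $g_k^Tv_k\le\min_{v\in\Omega}g_k^Tv+\epsilon_k$.
\STATE Set $x_{k+1}=(1-\gamma_k)x_k+\gamma_kv_k$.
\ENDFOR
\STATE {\bf Output:} $x_K$
\end{algorithmic}
\end{algorithm}

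When $\epsilon_k=0$, MSVRF is an oblivious snapshot method that stores $\ell$ snapshots. It uses a snapshot only as an argument of gradients. Hence, if the objective depends on a matrix $X$ only through measurements $\mathcal AX$, a register can be stored as two vectors of the size of $\mathcal AX$, and $X$ can be sketched as in \cite{DU}.

\section{Theoretical Guarantees for MSVRF}

The next theorem allows oracle errors of the same form as in \cite{Jaggi,DU}. We have not optimized the constants.

\begin{theorem}\label{t:up}
Let each $f_i$ be convex and $L$-smooth, let $\Omega$ have diameter $D$, and let $\delta\ge0$. Run Algorithm \ref{alg} with
\[
\gamma_k=\frac2{k+2},\qquad b_p=2112\,\ell\beta^{p+1},\qquad \epsilon_k=\frac{LD^2}2\gamma_k\delta .
\]
Then for every $K\ge1$,
\[
\Expect[f(x_K)-f(x^\star)]\le\frac{10LD^2(1+\delta)}{K+1}.
\]
The first $K$ iterations use at most $2+\log K+K/\beta^{2\ell}$ exact gradients and at most $4224\,\ell^2\beta K$ samples.
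\end{theorem}

To compare with SVRF, fix $\delta$, take $K$ of order $\epsilon^{-1}$, and set $\beta=\lceil K^{1/(2\ell)}\rceil$. The numbers of oracle calls and exact gradients keep their orders, and the number of samples falls to $\bigO(\ell^2\epsilon^{-1-1/(2\ell)})$. This is $\bigO(\epsilon^{-3/2})$ for $\ell=1$, and $\bigO(\epsilon^{-1}\log^2\frac1\epsilon)$ for $\ell=\lceil\log K\rceil$.

The proof starts from a standard inequality \cite[Theorem 2.1.5]{Nesterov}, averaged over $i$.

\begin{proposition}\label{p:coco}
If each $f_i$ is convex and $L$-smooth, then for all $x,x'$,
\[
\rho(x,x')^2:=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x')\|^2\le2L\big(f(x)-f(x')-\nabla f(x')^T(x-x')\big).
\]
\end{proposition}

The function $\rho$ satisfies the triangle inequality. Define
\[
G_s=\max_{v\in\Omega}\nabla f(x_s)^T(x_s-v),\qquad
\eta_s=f(x_{s+1})-f(x_s)+\gamma_sG_s,\qquad
\mu_s=\gamma_sG_s+\eta_s .
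\]
Convexity gives $G_s\ge f(x_s)-f(x^\star)\ge0$ and $\eta_s\ge0$. Smoothness alone would bound $\rho(x_u,x_a)^2$ by a quantity quadratic in $u-a$. Our first lemma gives a bound that is additive over iterations.

\begin{lemma}\label{l:var}
Let $a<u$, and suppose $r=\lceil(u-a)/2\rceil\le a$. Then
\[
\rho(x_u,x_a)^2\le16L\sum_{s=a-r}^{u-1}\mu_s .
\]
\end{lemma}

\begin{proof}
For $s<k$, the point $x_k$ is a convex combination of $x_s,v_s,\dots,v_{k-1}$, in which each $v_q$ has weight at most $\gamma_q\le\gamma_s$. Hence $\nabla f(x_s)^T(x_s-x_k)\le(k-s)\gamma_sG_s$. Also $f(x_k)-f(x_s)\le\sum_{q=s}^{k-1}\eta_q$. Proposition \ref{p:coco} gives
\[
\rho(x_k,x_s)^2\le2L\Big((k-s)\gamma_sG_s+\sum_{q=s}^{k-1}\eta_q\Big).
\]
Choose $s\in[a-r,a)$ to minimize $\gamma_sG_s$, so that $r\gamma_sG_s\le\sum_{q=a-r}^{a-1}\gamma_qG_q$. Let $\mu$ denote the sum in the statement. Since $a-s\le r$ and $u-s\le3r$, we obtain $\rho(x_a,x_s)^2\le2L\mu$ and $\rho(x_u,x_s)^2\le6L\mu$. Therefore $\rho(x_u,x_a)^2\le2(2L\mu+6L\mu)$.
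\end{proof}

The second ingredient bounds the total variance in an epoch. Put
\[
e_k=\|g_k-\nabla f(x_k)\|,\qquad Z_t=\sum_{k=2^t}^{2^{t+1}-1}\Expect e_k^2,\qquad M_t=\sum_{k=2^t}^{2^{t+1}-1}\Expect\mu_k .
\]
The schedule does not depend on $K$, so we may let the algorithm run forever.

\begin{lemma}\label{l:epoch}
We have $Z_0=0$, and $Z_t\le\frac L{33}(M_{t-1}+M_t)$ for $t\ge1$.
\end{lemma}

\begin{proof}
Epoch $0$ consists of one exact iteration. Let $t\ge1$. For an iteration $u$ that is not exact, let its parent $\pi(u)$ be the iteration whose snapshot it reads. The offset of $\pi(u)$ is the largest multiple of $\beta^h$ strictly below $j_u$, with $h$ as in Algorithm \ref{alg}. Let $N_u$ be the number of descendants of $u$, including $u$. We claim that if $u$ has level $p$, then
\begin{equation}\label{shape}
\begin{array}{lll}
u-\pi(u)=\beta^p, & N_u\le\beta^{p+1} & \mbox{if $p$ is odd},\\
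u-\pi(u)<\beta^{p+1}, & N_u\le\beta^{p} & \mbox{if $p$ is even}.
\end{array}
\end{equation}
The statements about $u-\pi(u)$ are immediate. For $N_u$, work with the offsets between two consecutive exact iterations, and call $[c\beta^q,(c+1)\beta^q)$, for an integer $c$, a $q$-cell. The chain of ancestors of any offset stays in its $q$-cell until it reaches the first element of that cell. Afterwards it visits only multiples of $\beta^q$. Thus all descendants of $u$ lie in the $(p+1)$-cell of $u$. Suppose $p$ is even, and $k$ lies in this cell but in a later $p$-cell than $u$. The chain from $k$ reaches the first element of its $p$-cell, which has level $p$. It then jumps over $u$ to the first element of the $(p+1)$-cell. This proves \eqref{shape}.

The error $g_k-\nabla f(x_k)$ is the sum of the minibatch errors along the chain from $k$ to an exact iteration. Each minibatch error has mean zero given the past, so these errors are orthogonal in expectation. Writing $p(u)$ for the level of $u$, we get
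\[
Z_t\le\sum_{u}\frac{N_u}{b_{p(u)}}\Expect\rho(x_u,x_{\pi(u)})^2,
\]
where $u$ runs over the iterations of epoch $t$ that are not exact.

Apply Lemma \ref{l:var} to each term. Since $2^t\le\pi(u)<u<2^{t+1}$, only values $\mu_s$ from epochs $t-1$ and $t$ appear. If $\mu_s$ appears in the bound for $u$, then $s<u\le s+2(u-\pi(u))$. Iterations of level $p$ are at least $\beta^p$ apart. By \eqref{shape}, a given $\mu_s$ therefore appears for at most $2$ iterations of an odd level $p$, and for at most $2\beta$ iterations of an even level $p$. In both cases their weights $N_u/b_p$ sum to at most $2\beta^{p+1}/b_p=1/(1056\ell)$. There are $2\ell$ levels, so $\Expect\mu_s$ has coefficient at most $16L/528=L/33$.
\end{proof}

We can now prove the theorem. The variance is controlled by the $\mu_s$, and the $\mu_s$ are in turn controlled by the variance.

\begin{proof}[Proof of Theorem \ref{t:up}]
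Let $Q=LD^2(1+\delta)$ and $F_k=\Expect[f(x_k)-f(x^\star)]$. The choice of $v_s$ gives $\nabla f(x_s)^T(v_s-x_s)\le-G_s+De_s+\epsilon_s$. By smoothness,
\begin{equation}\label{eta}
\eta_s\le\gamma_sDe_s+\tfrac12Q\gamma_s^2 .
\end{equation}
Moreover $F_{s+1}\le(1-\gamma_s)F_s+\Expect\eta_s$. Multiplying by $(s+1)(s+2)$ and summing, we find
\begin{equation}\label{rec}
k(k+1)F_k\le2Qk+2D\sum_{s=0}^{k-1}(s+1)\Expect e_s ,\qquad e_0=0.
\end{equation}

Set $\theta_t=2^tD^2Z_t/Q^2$. We show by induction that $\theta_t\le1$. Note that if $\theta_t\le1$, then Cauchy-Schwarz bounds the sum of $\Expect e_s$ over epoch $t$ by $Q/D$. That epoch then contributes at most $4Q2^t$ to the last term of \eqref{rec}.

We have $\theta_0=0$. Suppose $\theta_0,\dots,\theta_{t-1}\le1$, and let $\tau\le t$. Then \eqref{rec} gives $F_{2^\tau}\le6Q/2^\tau$. The sum of $\gamma_s^2$ over epoch $\tau$ is at most $2/2^\tau$. By \eqref{eta} and Cauchy-Schwarz, the sum of $\Expect\eta_s$ over that epoch is at most $(\sqrt{2\theta_\tau}+1)Q/2^\tau$. Since $\mu_s=f(x_s)-f(x_{s+1})+2\eta_s$, it follows that
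\[
M_\tau\le\big(8+3\sqrt{\theta_\tau}\big)\frac Q{2^\tau}.
\]
Use this with $\tau=t-1$ and $\tau=t$ in Lemma \ref{l:epoch}. As $LD^2\le Q$, we obtain $\theta_t\le(30+3\sqrt{\theta_t})/33$. The number $\theta_t$ is finite, so $\theta_t\le1$. This completes the induction.

The epochs that meet $[1,K)$ satisfy $\sum_t2^t\le2K$. Hence \eqref{rec} gives $K(K+1)F_K\le10QK$, which is the stated rate.

There are at most $1+\log K$ such epochs. Each has one exact iteration at its start and one more every $\beta^{2\ell}$ iterations, and iteration $0$ is exact. Finally, at most $K/\beta^p$ iterations have level $p$, so each of the $2\ell$ levels uses at most $2112\,\ell\beta K$ samples.
\end{proof}

\section{A Hard Problem for Snapshot Methods}

We now turn to lower bounds. From here on the oracle is exact and returns an extreme point of $\Omega$. Ties may be broken by any rule that depends on the past. Fix $A\ge1$. We say that a method \emph{keeps the rate} on a problem if
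\begin{equation}\label{rate}
\Expect[f(x_K)-f(x^\star)]\le\frac{ALD^2}K .
\end{equation}

Let $K\ge2$, let $n$ be even, and set $B=200A$ and $\lambda=64B/K$. The variable is $x=(y,\zeta,z)$, where $y\in\reals^K$, $\zeta\in\reals$, and $z$ consists of blocks $z^1,\dots,z^{n/2}\in\reals^K$. We index the $n$ functions by pairs $(q,\xi)$ with $1\le q\le n/2$ and $\xi=\pm1$, and define
\begin{equation}\label{hard}
\begin{array}{l}
f_{q,\xi}(x)=\frac12\|y+\xi z^q\|^2+\lambda(1-\zeta),\\[3pt]
\Omega=\{y\ge0,\ \one^Ty=1\}\times\{\zeta^2+\|z\|^2\le1\}.
\end{array}
\end{equation}
At the starting point, $y$ is a vertex of the simplex, $\zeta=1$ and $z=0$. The functions are convex quadratics, with $L=2$ and $D^2=6$. Averaging over $(q,\xi)$ gives
\begin{equation}\label{gap}
f(x)-f(x^\star)=\frac12\Big(\|y\|^2-\frac1K\Big)+\frac{\|z\|^2}n+\lambda(1-\zeta),
\end{equation}
and all three terms are nonnegative on $\Omega$.

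The simplex is the classical example for the rate $\frac1K$ \cite{Jaggi,Lan}. Here it forces $y$ to keep moving in new directions. Every sample turns this movement into noise in its own block of $z$, much as in the overfitting examples of \cite{SSSS}. The oracle follows the noise and lowers $\zeta$, which raises the objective.

\section{Lower Bounds for Snapshot Methods}

Our main result shows that the sample count in Theorem \ref{t:up} cannot be improved.

\begin{theorem}\label{t:low}
For every $A\ge1$ there are constants $c>0$ and $P_0\ge1$ with the following property. Suppose a snapshot method stores $\ell\ge1$ snapshots, uses at most $T$ exact gradients and $S$ samples in $K$ iterations, and keeps the rate on Problem \eqref{hard}. Assume that the method is oblivious, or that $n\ge4S^2$. If
\[
P:=\frac K{T+S/n}\ge\max\{P_0,\ell^2\},
\]
then $S\ge cK\Lambda_\ell(P)$.
\end{theorem}

The quantity $P$ is, up to a factor of two, the number of iterations per pass over the data. For the two standard estimators, more is true.

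\begin{theorem}\label{t:old}
Under the assumptions of Theorem \ref{t:low} with $\ell=1$, suppose that every $a_\sigma$ is an exact iteration, or that $a_\sigma=t_\sigma-1$ for every $\sigma$. Then $S\ge c'KP$, where $c'>0$ depends only on $A$.
\end{theorem}

For example, with $\bigO(\log K)$ exact gradients and large $n$, SVRF needs at least order $K^2/\log K$ samples. So no change of its stepsizes, minibatch sizes or epoch lengths improves the count in \cite{HL,DU} by more than a logarithm while the other two counts are kept.

Both theorems extend to schedules that are random but independent of the sampled indices. By Markov's inequality, some realization of the schedule has expected error, exact gradient count and sample count each at most four times its mean. That realization is an oblivious method.

\subsection{The cost of noise}

We write $x_k=(y_k,\zeta_k,z_k)$, and $g_k^z$ for the $z$ part of $g_k$. For a sample $\sigma$, let $i_\sigma=(q_\sigma,\xi_\sigma)$ and $\Delta_\sigma=y_{t_\sigma}-y_{a_\sigma}$. Call $\sigma$ \emph{recent at $k$} if $t_\sigma\le k$, no iteration in $(t_\sigma,k]$ is exact, and at most $n/4$ samples are drawn after $\sigma$ up to the end of iteration $k$. Define
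\[
X_k=\sum_{\sigma\ \mathrm{recent\ at}\ k}c_{k\sigma}^2\|\Delta_\sigma\|^2 .
\]
Let $W_k=\prod_{s=k}^{K-1}(1-\gamma_s)$ and $w_k=W_{k+1}-W_k\ge0$. Then $W_K=1$ and
\begin{equation}\label{weights}
W_{k+1}x_{k+1}=W_kx_k+w_kv_k,\qquad x_K=W_0x_0+\sum_{k=0}^{K-1}w_kv_k .
\end{equation}
The first lemma shows that $X_k$ must be small for most of this weight.

\begin{lemma}\label{l:noise}
Suppose a snapshot method keeps the rate on Problem \eqref{hard}, and that it is oblivious or $n\ge4S^2$. With probability at least $\frac12$,
\begin{equation}\label{event}
\|y_K\|^2\le\frac BK\qquad\mbox{and}\qquad\sum_{k:\,X_k>\lambda^2}w_k\le\frac18 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{rate} and \eqref{gap}, we have $\Expect\|y_K\|^2\le25A/K=B/(8K)$ and $\Expect(1-\zeta_K)\le12A/(\lambda K)\le1/1024$. So the first inequality in \eqref{event} fails with probability at most $\frac18$.

The $\zeta$ coordinate of $g_k$ is $-\lambda$, because $\sum_r\alpha_{kr}=1$. Hence the $\zeta$ coordinate of $v_k$ is $(1+\|g_k^z\|^2/\lambda^2)^{-1/2}$. Since $1-(1+u)^{-1/2}\ge\frac14\min\{u,1\}$ for $u\ge0$, equation \eqref{weights} gives
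\begin{equation}\label{loss}
\Expect\sum_kw_k\min\{\|g_k^z\|^2/\lambda^2,1\}\le\frac1{256}.
\end{equation}
It remains to compare $\|g_k^z\|^2$ with $X_k$. The $z$ part of $d_\sigma$ is supported on block $q=q_\sigma$, where it equals $\xi_\sigma\Delta_\sigma+z^q_{t_\sigma}-z^q_{a_\sigma}$. Block $q$ of $\nabla f(x_r)$ is $2z_r^q/n$.

\emph{Oblivious methods.} Fix $k$ and a sample $\sigma$ that is recent at $k$. Let $h_\sigma$ be block $q_\sigma$ of \eqref{est}, after removing all samples drawn after $\sigma$ and the single term $c_{k\sigma}\xi_\sigma\Delta_\sigma$. All exact iterations in \eqref{est} satisfy $r\le t_\sigma$. So $h_\sigma$ is determined by $q_\sigma$ and the history before $\sigma$.

Call $\sigma$ \emph{visible} if $c_{k\sigma}\xi_\sigma h_\sigma^T\Delta_\sigma\ge0$, and no later sample up to the end of iteration $k$ uses block $q_\sigma$. Given $q_\sigma$ and the history before $\sigma$, these two events are independent. Each has probability at least $\frac12$, the second because at most $n/4$ later samples choose among $n/2$ blocks. Visible samples use distinct blocks, and block $q_\sigma$ of $g_k$ has squared norm at least $c_{k\sigma}^2\|\Delta_\sigma\|^2$ when $\sigma$ is visible.

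Add the terms of $X_k$ in the order in which the samples are drawn, and truncate the partial sums at $\lambda^2$. Let $\chi_\sigma$ be the increment of the truncated sum at $\sigma$. It is determined by the history before $\sigma$, and $0\le\chi_\sigma\le c_{k\sigma}^2\|\Delta_\sigma\|^2$. Therefore
\[
\Expect\min\{\|g_k^z\|^2,\lambda^2\}\ge\Expect\sum_{\sigma\ \mathrm{visible}}\chi_\sigma\ge\frac14\Expect\sum_\sigma\chi_\sigma=\frac14\Expect\min\{X_k,\lambda^2\}.
\]
The $w_k$ are deterministic. By \eqref{loss}, the sum in \eqref{event} has mean at most $\frac1{64}$, so it exceeds $\frac18$ with probability at most $\frac18$.

\emph{Adaptive methods with $n\ge4S^2$.} With probability at least $1-S^2/n\ge\frac34$, no two samples use the same block. Consider this event. By induction on the iterations, block $q$ of every estimate, oracle answer and iterate is zero until a sample uses it. So if $\sigma$ is recent at $k$, block $q_\sigma$ of $g_k$ equals $c_{k\sigma}\xi_\sigma\Delta_\sigma$. Hence $\|g_k^z\|^2\ge X_k$ for all $k$. By \eqref{loss}, the probability that this event holds and the sum in \eqref{event} exceeds $\frac18$ is at most $\frac1{32}$.

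In both cases the failure probabilities sum to less than $\frac12$.
\end{proof}

\subsection{Representing prefixes by intervals}

A sample measures the change of the gradient over an interval of iterations. Its variance on Problem \eqref{hard} will be at least proportional to the length of that interval. This leads to the following question, which resembles the release of prefix sums in \cite{DNPR}. The proof uses test functions, in the spirit of the Dirichlet principle for electrical networks \cite{LP}.

\begin{lemma}\label{l:int}
Let $I_1,\dots,I_U$ be nonempty integer intervals in $[1,m]$, with repetitions allowed. Suppose that the intervals containing any given point have at most $\ell$ distinct left endpoints. Suppose also that for every $j\in[1,m]$ there are real numbers $\kappa_{j\sigma}$, equal to zero unless $I_\sigma\subseteq[1,j]$, with
\begin{equation}\label{prefix}
\one_{[1,j]}=\sum_\sigma\kappa_{j\sigma}\one_{I_\sigma},\qquad\sum_\sigma\kappa_{j\sigma}^2|I_\sigma|\le V .
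\end{equation}
Then $UV\ge10^{-4}\,m\Lambda_\ell(m)$.
\end{lemma}

\begin{proof}
Fix a real number $\beta\ge1$. Consider the pairs $(p,R)$, where $p\in[1,m]$ and $R\le m$ is a power of two, including $R=1$. There are $H=\lfloor\log m\rfloor+1$ values of $R$. An interval $I_\sigma$ \emph{blocks} $(p,R)$ if $p\in I_\sigma$ and $R/\beta<|I_\sigma|<\beta R$. A pair is \emph{free} if no interval blocks it and $p+R-1\le m$. Let $\Phi$ be the number of free pairs. We first show that
\begin{equation}\label{dual}
UV\ge\frac{\beta\Phi^2}{49m}.
\end{equation}

Define the $m\times m$ matrix
\[
\Gamma_{jp}=\sum_{R:\ (p,R)\ \mathrm{free}}\frac{\one\{p\le j<p+R\}}R,
\]
and write $\Gamma_j(I)=\sum_{p\in I}\Gamma_{jp}$. The matrix is lower triangular, and its entries sum to $\Phi$.

Take an interval $I_\sigma$ of length $d$ with right endpoint $t$, and consider the vector $(\Gamma_j(I_\sigma))_{j\ge t}$. The part of this vector that comes from a given $R$ has at most $R$ nonzero entries, each at most $\min\{d,R\}/R$. It vanishes unless $R\le d/\beta$ or $R\ge\beta d$. Summing two geometric series, we obtain
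\[
\Big(\sum_{j\ge t}\Gamma_j(I_\sigma)^2\Big)^{1/2}\le\sum_{R\le d/\beta}\sqrt R+\sum_{R\ge\beta d}\frac d{\sqrt R}\le7\sqrt{\frac d\beta}.
\]
Since $\kappa_{j\sigma}=0$ for $j<\max I_\sigma$, equation \eqref{prefix} and Cauchy-Schwarz give
\[
\Phi=\sum_{j,\sigma}\kappa_{j\sigma}\Gamma_j(I_\sigma)
\le\Big(\sum_{j,\sigma}\kappa_{j\sigma}^2|I_\sigma|\Big)^{1/2}\Big(\sum_\sigma\sum_{j\ge\max I_\sigma}\frac{\Gamma_j(I_\sigma)^2}{|I_\sigma|}\Big)^{1/2}
\le\sqrt{mV}\sqrt{\frac{49U}\beta}.
\]
This proves \eqref{dual}.

Next we count the free pairs. For each left endpoint $a$, let $d_a$ be the length of the longest interval that starts at $a$. The assumption on left endpoints gives $\sum_ad_a\le\ell m$. For a given $R$, the intervals that start at $a$ block at most $\min\{d_a,\beta R\}$ pairs, and they block none if $R\ge\beta d_a$. The values $R\le d_a/\beta$ account for at most $2d_a$ pairs in total. At most $2\log\beta+1$ values of $R$ lie strictly between $d_a/\beta$ and $\beta d_a$. Finally, fewer than $2m$ pairs have $p+R-1>m$. Therefore
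\[
\Phi\ge m\log m-\ell m(2\log\beta+3)-2m .
\]

If $m^{1/(2\ell)}\ge8$, choose $\beta=m^{1/(2\ell)}/8$. Then $\Phi\ge(3\ell-2)m\ge\ell m$, and \eqref{dual} gives $UV\ge\ell^2m^{1+1/(2\ell)}/392$.

Otherwise choose $\beta=1$, so that nothing is blocked. Then $\Phi=\sum_R(m-R+1)\ge Hm/2\ge m\log(2m)/4$. Now \eqref{dual} gives $UV\ge m\log^2(2m)/784\ge m\Lambda_\ell(m)/6272$.
\end{proof}

\subsection{Proofs of the lower bounds}

We now extract interval systems from a run of the method.

\begin{proof}[Proof of Theorem \ref{t:low}]
Fix a run that satisfies \eqref{event}. The rest of the argument is deterministic. We take $P_0\ge64B$, so that $K\ge P\ge64B$.

\emph{Step 1: marked iterations.}
The $y$ parts of $x_0$ and of all $v_k$ are vertices of the simplex. By \eqref{weights},
\[
W_0^2+\sum_kw_k^2\le\|y_K\|^2\le\frac BK\le\frac1{64}.
\]
Let $k_*$ be the first index with $W_{k_*}\ge\frac12$. Then $W_{k_*}\le\frac58$, so $\sum_{k\ge k_*}w_k\ge\frac38$. Call $k\in[k_*,K)$ \emph{marked} if $w_k\ge1/(8K)$ and $X_k\le\lambda^2$. Each of these two conditions excludes weight at most $\frac18$, so the marked iterations have weight at least $\frac18$. By Cauchy-Schwarz, there are at least $K/(64B)$ of them.

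We claim that whenever $k_*\le a\le t\le K$ and $t-a\le K/(16B)$,
\begin{equation}\label{far}
\|y_t-y_a\|^2\ge\frac{\#\{\mbox{marked iterations in }[a,t)\}}{256K^2}.
\end{equation}
Let $\omega^2=\sum_{k\in[a,t)}w_k^2$. Equation \eqref{weights} gives $\|W_ty_t-W_ay_a\|\ge\omega$. It also gives $0\le W_ay_a\le y_K$ in each coordinate, so $\|y_a\|\le2\sqrt{B/K}$. Since $W_t-W_a\le\omega\sqrt{t-a}$, we have
\[
\|y_t-y_a\|\ge W_t\|y_t-y_a\|\ge\|W_ty_t-W_ay_a\|-(W_t-W_a)\|y_a\|\ge\frac\omega2 .
\]
This implies \eqref{far}.

\emph{Step 2: segments and pieces.}
Partition $[k_*,K)$ from left to right into maximal \emph{segments} $[s,e]$ with three properties: $e-s\le K/(16B)$, no iteration in $(s,e]$ is exact, and at most $n/4$ samples are drawn in $(s,e]$. For each segment but the last, one of these properties fails when $e$ is replaced by $e+1$. The intervals $(s,e+1]$ are disjoint, so the number of segments is at most
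\[
1+16B+T+4S/n\le17BK/P .
\]

Samples drawn in $(s,e]$ use at most $\ell$ snapshots $a<s$. For each such $a$, choose a \emph{proxy} $a'\in[s,e]$ that minimizes $\|y_{a'}-y_a\|$. The triangle inequality gives
\begin{equation}\label{proxy}
\|y_t-y_a\|\ge\tfrac12\|y_t-y_{a'}\|\qquad\mbox{for all }t\in[s,e].
\end{equation}
Cut the segment just before each proxy. In total this produces at most $17B(\ell+1)K/P$ \emph{pieces}. Call a piece \emph{large} if it contains at least $3m_0$ marked iterations, where
\[
m_0=\frac P{6528B^2(\ell+1)}.
\]
The other pieces contain at most $K/(128B)$ marked iterations in total. Hence the large pieces contain at least $K/(128B)$. Since $\ell\le\sqrt P$, we can choose $P_0$, depending only on $B$, so that $m_0\ge P^{1/4}\ge1$.

\emph{Step 3: the interval system of a large piece.}
Let $J\subseteq[s,e]$ be a large piece with marked iterations $k_1<\dots<k_N$. Put $m=\lfloor N/2\rfloor$, so that $m\ge N/3\ge m_0$. For a sample with $t_\sigma\le k_{m+1}$, define
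\[
I_\sigma=\{p\in[1,m]:a_\sigma\le k_p<t_\sigma\}.
\]
Keep only the samples for which this interval is nonempty. They satisfy $k_1<t_\sigma\le k_{m+1}$, so different pieces keep different samples. The left endpoint of $I_\sigma$ is determined by $a_\sigma$. As the method stores $\ell$ snapshots, the intervals that contain a given $p$ have at most $\ell$ left endpoints.

For $j\in[1,m]$, let $\kappa_{j\sigma}=c_{k_{j+1},\sigma}$ if $t_\sigma\le k_{j+1}$, and let $\kappa_{j\sigma}=0$ otherwise. In the first case $I_\sigma\subseteq[1,j]$. Apply \eqref{tele} at $k=k_{j+1}$ to the function $\varphi(t)=\one\{t>k_p\}$, for each $p\in[1,m]$. This function vanishes at every exact iteration $r\le k_{j+1}$, because such an $r$ is at most $s$. We obtain the identity in \eqref{prefix}.

Every sample we kept satisfies
\begin{equation}\label{len}
\|\Delta_\sigma\|^2\ge\frac{|I_\sigma|}{1024K^2}.
\end{equation}
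If $a_\sigma\ge s$, this follows from \eqref{far}. Otherwise let $a'$ be the proxy of $a_\sigma$. By construction, $a'\le\min J$ or $a'>\max J$. In the first case, $[a',t_\sigma)$ contains $k_p$ for every $p\in I_\sigma$. In the second case, $[t_\sigma,a')$ contains $k_{m+1},\dots,k_N$, and $N-m\ge m\ge|I_\sigma|$. In both cases \eqref{far} and \eqref{proxy} give \eqref{len}.

A kept sample with $t_\sigma\le k_{j+1}$ is recent at $k_{j+1}$, by the definition of a segment. Since $k_{j+1}$ is marked,
\[
\sum_\sigma\kappa_{j\sigma}^2|I_\sigma|\le1024K^2X_{k_{j+1}}\le1024K^2\lambda^2=2^{22}B^2=:V .
\]

\emph{Step 4: summing over pieces.}
By Lemma \ref{l:int}, the piece $J$ keeps at least $10^{-4}m\Lambda_\ell(m)/V$ samples. The values of $m$ for the large pieces sum to at least $K/(384B)$, and $\Lambda_\ell$ is nondecreasing. Thus
\[
S\ge\frac{10^{-4}}{384BV}\,K\Lambda_\ell(m_0).
\]
Finally, $m_0\ge P^{1/4}$ gives $\log(2m_0)\ge\frac14\log(2P)$, and $(\ell+1)^{1/(2\ell)}\le\sqrt2$ gives $m_0^{1/(2\ell)}\ge P^{1/(2\ell)}/(115B)$. Hence $\Lambda_\ell(m_0)\ge\Lambda_\ell(P)/(1840B)$, and the theorem follows.
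\end{proof}

For the standard estimators, a direct count replaces Lemma \ref{l:int}.

\begin{proof}[Proof of Theorem \ref{t:old}]
Consider the interval system of a large piece in the previous proof.

If every $a_\sigma$ is exact, then every kept sample has $a_\sigma\le s$, so every $I_\sigma$ is a prefix. The indicators of distinct prefixes are linearly independent. By \eqref{prefix}, the coefficients $\kappa_{j\sigma}$ of the copies of $[1,j]$ sum to one. If there are $U_j$ copies, Cauchy-Schwarz gives $j/U_j\le V$. So the piece keeps at least $m^2/(2V)$ samples.

If $a_\sigma=t_\sigma-1$ for every $\sigma$, then every $I_\sigma$ is a single point. Let $U_p$ be the number of copies of $\{p\}$. Taking $j=m$ in \eqref{prefix} gives $V\ge\sum_p1/U_p\ge m^2/\sum_pU_p$. So the piece keeps at least $m^2/V$ samples.

In both cases, summing over the large pieces gives $S\ge Km_0/(768BV)$. For $\ell=1$ we have $m_0=P/(13056B^2)$.
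\end{proof}

Putting the upper and lower bounds together determines the complexity of snapshot methods. Part (i) counts exact gradients and samples separately, as in \cite{HL,DU}. Part (ii) counts all evaluations of the component gradients $\nabla f_i$.

\begin{corollary}\label{cor}
Fix $A\ge10$, let $K\ge2$, and consider snapshot methods that store $\ell$ snapshots and run for $K$ iterations.
\begin{enumerate}
\item[(i)] Let $4+2\log K\le T\le K/(2P_0\ell^2)$. The least $S$ for which some method, oblivious or adaptive, keeps the rate on all problems \eqref{prob} with at most $T$ exact gradients and $S$ samples is
\[
\Theta\Big(K\min\{\ell,\log(2K/T)\}^2\,(K/T)^{1/(2\ell)}\Big).
\]
The implied constants depend only on $A$.
\item[(ii)] Let $n$ be even. An oblivious method that keeps the rate on all problems \eqref{prob} with $n$ terms evaluates at least $c''(n+Kn^{1/(2\ell+1)})$ component gradients, where $c''>0$ depends only on $A$ and $\ell$. MSVRF keeps the rate with $\bigO(n\log K+\ell^2Kn^{1/(2\ell+1)})$ evaluations.
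\end{enumerate}
\end{corollary}

\begin{proof}
(i) For the upper bound, run MSVRF with $\delta=0$, with $\ell'=\min\{\ell,\lceil\log(2K/T)\rceil\}$ registers, and with $\beta=\lceil(2K/T)^{1/(2\ell')}\rceil$. By Theorem \ref{t:up}, it keeps the rate with at most $2+\log K+T/2\le T$ exact gradients and $\bigO(K\Lambda_\ell(K/T))$ samples. For the lower bound, apply Theorem \ref{t:low} with an even $n\ge\max\{2,4S^2\}$. Then $P\ge K/(2T)\ge P_0\ell^2$, and $\Lambda_\ell(P)\ge\Lambda_\ell(K/T)/6$.

(ii) Let $T$ and $S$ be the actual counts, so that the method evaluates $C=nT+2S\ge n$ component gradients. Then $P\ge Kn/C$. If $P<\max\{P_0,\ell^2\}$, we get $C\ge Kn/\max\{P_0,\ell^2\}$. Otherwise Theorem \ref{t:low} gives $C\ge cK(Kn/C)^{1/(2\ell)}$, which rearranges to $C\ge c^{2\ell/(2\ell+1)}Kn^{1/(2\ell+1)}$. The upper bound is Theorem \ref{t:up} with $\delta=0$ and $\beta=\lceil n^{1/(2\ell+1)}\rceil$.
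\end{proof}

\end{document}
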